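\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\qv}{\mathbf{q}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}

\title[Three slices suffice]{TV over Bernoulli products: three slices suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\Delta_j$ be the $\ell_1$ discrepancy between two $n$-fold Bernoulli products on the $j$th Hamming slice. Avital, Kontorovich and Salafatinos proved that the total variation distance (TV) is comparable to $\Delta_1$ when all parameters are at most $1/(2n)$. We show that for \emph{all} parameters, up to universal constants,
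\[
\TV\asymp(1+\sigma)\,(\Delta_{k-s}+\Delta_k+\Delta_{k+s}).
\]
Here $\sigma$ is the smaller of the two standard deviations of the Hamming weight, $k$ is the corresponding mean rounded to an integer, and $s=1+\lfloor\sigma/4\rfloor$. We also determine each individual $\Delta_j$ up to universal constants, whereas the recent formulas for TV determine only their sum. Both results extend to products of arbitrary probability measures. For the singleton slice we find the optimal range of parameters and the optimal constants.
\end{abstract}

\maketitle

\section{Introduction}

Given $\pv,\qv\in[0,1]^n$, let $P=\Ber(\pv)$ and $Q=\Ber(\qv)$ be the product measures on $\{0,1\}^n$ with these mean vectors. Identify points of the cube with subsets of $[n]$ and put
\[
\Delta_j:=\sum_{|S|=j}|P(S)-Q(S)|,
\qquad\text{so that}\qquad
2\TV(P,Q)=\sum_{j=0}^n\Delta_j .
\]
Exact evaluation of this sum is $\#\mathrm P$-hard \cite{BGM}, although it can be approximated efficiently \cite{FGJW,FLL,ABG}. The search for analytic estimates that lose only a constant factor was proposed in \cite{Kon}. Avital, Kontorovich and Salafatinos \cite[Theorem 1.2]{AKS} showed that for small parameters a single term of the sum is such an estimate:
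\begin{equation}\label{eq:AKS}
\tfrac12\Delta_1\le\TV(P,Q)\le\Big(2-\frac1n\Big)\Delta_1
\qquad\text{for }\pv,\qv\in\Big[0,\frac1{2n}\Big]^n,\ n\ge2 .
\end{equation}
Smirnov \cite{Smi} then found a constant-factor formula for $\TV(P,Q)$ valid for all $\pv,\qv$. Independently, Avital, Kontorovich, Vershynin and Zou \cite{AKVZ} found one for arbitrary product measures.

These formulas give the size of $\sum_j\Delta_j$. They do not give the size of a given term, nor do they say whether a few slices still control TV outside the small regime, as in \eqref{eq:AKS}. We answer both questions for all parameters.

\medskip\noindent\textbf{Main results.}
We begin by finding exactly how far the singleton slice reaches. Set
\[
D_1:=\max_{A\subseteq[n]}\Big|\sum_{i\in A}\big(P(\{i\})-Q(\{i\})\big)\Big|,
\qquad
\kappa(\yv):=\frac{1-\min_iy_i}{1-\sum_iy_i},
\]
and note that $\frac12\Delta_1\le D_1\le\Delta_1$.

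\begin{theorem}[Singletons: optimal range and constants]\label{thm:small}
If $\sum_ip_i<1$ and $\sum_iq_i<1$, then
\[
D_1\le\TV(P,Q)\le\max\{\kappa(\pv),\kappa(\qv)\}\,D_1 .
\]
In particular, for $n\ge2$, $0<\lambda<1/n$ and $\pv,\qv\in[0,\lambda]^n$,
\begin{equation}\label{eq:box}
\frac12\Delta_1\le\TV(P,Q)\le\frac{1-\lambda}{1-n\lambda}\,\Delta_1 .
\end{equation}
Both constants in \eqref{eq:box} are optimal for every such $n$ and $\lambda$. For $\lambda\ge1/n$, no finite constant works in the upper bound.
\end{theorem}

The choice $\lambda=1/(2n)$ gives \eqref{eq:AKS}. Using $D_1$ in place of $\Delta_1$ halves the ratio between the two bounds.

The second theorem evaluates any one slice, with no assumption on the parameters. For $v\in[0,\infty)^n$ and $x\in\mathbb R^n$, let
\[
K_v:=\Big\{g\in[-1,1]^n:\sum_iv_ig_i^2\le1\Big\},
\qquad
\|x\|_v:=\max_{g\in K_v}g\cdot x .
\]
The maximizer is explicit; see Section~\ref{sec:def}. For $\pi,\rho\in[0,1]^n$, define
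\begin{equation}\label{eq:Phi}
\Phi(\pi,\rho):=\min\{1,\|\pi-\rho\|_\gamma\},
\qquad
\gamma_i:=\pi_i(1-\rho_i)+\rho_i(1-\pi_i).
\end{equation}

\begin{theorem}[Every slice, up to constants]\label{thm:slice}
Let $\pv,\qv\in[0,1]^n$, and suppose that $P$ and $Q$ give the $k$th slice positive masses $u$ and $u'$. Let $\mu,\nu$ be the laws $P,Q$ conditioned on this slice, and let $\pi,\rho$ be their mean vectors. Then
\begin{equation}\label{eq:cond}
\TV(\mu,\nu)\asymp\Phi(\pi,\rho)\asymp\TV(\Ber(\pi),\Ber(\rho)),
\end{equation}
and
\begin{equation}\label{eq:Dk}
\Delta_k\asymp|u-u'|+\min\{u,u'\}\,\Phi(\pi,\rho).
\end{equation}
\end{theorem}

If $uu'=0$, then simply $\Delta_k=|u-u'|$. The numbers $u,u',\pi_i,\rho_i$ can be computed in $O(n^2)$ arithmetic operations by the usual recursion for Poisson--binomial probabilities. The second equivalence in \eqref{eq:cond} is a form of the Bernoulli formula of \cite{Smi,AKVZ}, which we recover along the way; the first is the new one. It cannot be obtained by approximating $\mu$ by $\Ber(\pi)$, since these two laws may be at distance $1-o(1)$.

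Our main result extends the principle behind \eqref{eq:AKS} to the whole parameter space. We put $\Delta_j:=0$ for $j\notin\{0,\dots,n\}$.

\begin{theorem}[All parameters: three slices control TV]\label{thm:three}
Let $\pv,\qv\in[0,1]^n$. Let $k$ be an integer nearest to $\sum_ip_i$, and set
\[
\sigma:=\Big(\sum_ip_i(1-p_i)\Big)^{1/2},\qquad s:=1+\lfloor\sigma/4\rfloor .
\]
Then
\begin{equation}\label{eq:three}
\TV(P,Q)\lesssim(1+\sigma)\,(\Delta_{k-s}+\Delta_k+\Delta_{k+s}).
\end{equation}
If the measures are labeled so that $\sigma^2\le\sum_iq_i(1-q_i)$, then
\begin{equation}\label{eq:three2}
\TV(P,Q)\asymp(1+\sigma)\,(\Delta_{k-s}+\Delta_k+\Delta_{k+s})
\asymp(1+\sigma)\max_j\Delta_j .
\end{equation}
\end{theorem}

The slices in \eqref{eq:three} depend on $\pv$ alone. For instance, if $\pv\in[0,1/(2n)]^n$, then $\TV(P,Q)\asymp\Delta_0+\Delta_1$ for every $\qv\in[0,1]^n$.

None of the three terms can be dropped. For $\pv=(0,1)$, $\qv=(1,0)$, only $\Delta_k$ is nonzero. For $\pv=(\frac14,0)$, $\qv=(0,\frac14)$, only $\Delta_{k+s}$ is nonzero, and reflecting this pair leaves only $\Delta_{k-s}$. Spacing of order $\sigma$ is also needed. For $p_i=\frac12$, $q_i=\frac12+\varepsilon$ and $\varepsilon\to0$, we have $\TV(P,Q)\asymp\varepsilon\sqrt n$, while $(1+\sigma)\Delta_j\lesssim\varepsilon|j-n/2|+o(\varepsilon)$.

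The Appendix extends Theorems~\ref{thm:slice} and~\ref{thm:three} to arbitrary product measures, sliced by the number of occurrences of arbitrary coordinate events.

Both theorems are proved by moving along a path of measures, which reduces them to $L^1$ inequalities for affine functions on the cube. Several ingredients have precedents. Mixed $\ell_1$--$\ell_2$ norms such as $\|\cdot\|_v$ are classical for sums of independent variables \cite{JS}, and appear in \cite[Lemma 3.5]{AKVZ}. The conditioned laws are H\'ajek's rejective sampling designs, whose covariances he found asymptotically \cite{Haj}. Spectral lower bounds for these covariances are studied in \cite{AHM,CC}. We prove the entrywise bound we need directly, and claim no priority for it or for the standard estimates in Lemma~\ref{lem:local}.

\section{Definitions and notation}\label{sec:def}

The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide only positive universal constants. We write $X$ for a random point of the cube, $N:=\sum_iX_i$ for its weight, and $\E[f;A]:=\E[f\one_A]$. For a signed measure, $\|\cdot\|_1$ is the total variation norm, so $\TV(\mu,\nu)=\frac12\|\mu-\nu\|_1$. Under $\Ber(\yv)$, the weight has mean $m(\yv)$, variance $\sigma(\yv)^2$ and point masses $u_j(\yv)$.

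\begin{definition}[Product and slice laws]
A \emph{product law} is $\Ber(\yv)$ with $\yv\in(0,1)^n$. A \emph{slice law} is a product law conditioned on $N=k$. It gives each $k$-set $S$ mass proportional to $\prod_{i\in S}a_i$, where $a_i:=y_i/(1-y_i)$. For a law of either type, $\pi$ denotes the mean vector, $L$ the covariance matrix, and $v_i:=L_{ii}=\pi_i(1-\pi_i)$.
\end{definition}

Each type is preserved by tilting with a density proportional to $e^{h\cdot X}$. Conditioning on one coordinate gives a law of the same type on the others. Slice laws with $k\in\{0,n\}$ are point masses; our claims about them are trivial, and we omit this case from the proofs.

For $v\in(0,\infty)^n$, put $[h]_v:=\max_{g\in K_v}\sum_iv_ig_ih_i$. Then
\begin{equation}\label{eq:dual}
[h]_v=\min_{h=\alpha+\beta}\Big\{\sum_iv_i|\alpha_i|+\Big(\sum_iv_i\beta_i^2\Big)^{1/2}\Big\}.
\end{equation}
Indeed, ``$\le$'' follows from Cauchy--Schwarz. If $\sgn h\in K_v$, equality is attained by $g=\sgn h$ and $\beta=0$. Otherwise let $g_i$ be $h_i/\tau$ truncated to $[-1,1]$, with $\tau>0$ chosen so that $\sum_iv_ig_i^2=1$; equality is then attained with $\beta=\tau g$. In both cases the maximizer has the form $g_i=\varphi(h_i)$, with $\varphi$ nondecreasing and $\varphi(0)=0$. Taking $h_i=x_i/v_i$ evaluates $\|x\|_v$. From \eqref{eq:dual} and the definition of $K_v$, if $v\le Cv'$ coordinatewise and $C\ge1$, then
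\begin{equation}\label{eq:mono}
[h]_v\le C[h]_{v'},\qquad\|x\|_{v'}\le\sqrt C\,\|x\|_v .
\end{equation}

Finally, let $\mu,\nu$ be probability measures for which $f:=\log(d\nu/d\mu)$ is bounded. The \emph{geometric path} between them is
\[
d\mu_t:=Z_t^{-1}e^{tf}\,d\mu,\qquad Z_t:=\E_\mu e^{tf},\qquad0\le t\le1,
\]
and $\E_t$ denotes expectation under $\mu_t$. Since $\min\{1,e^f\}\le e^{tf}\le1+e^f$,
\begin{equation}\label{eq:Z}
Z_t\ge1-\TV(\mu,\nu),\qquad Z_t\mu_t\le\mu+\nu .
\end{equation}
The identity $\int_0^\tau e^{tf}|f|\,dt=|e^{\tau f}-1|$, familiar from the logarithmic mean, gives for every event $A$
\begin{equation}\label{eq:path}
\int_0^\tau Z_t\,\E_t[|f|;A]\,dt=\E_\mu\big[|e^{\tau f}-1|;A\big].
\end{equation}

\section{Proof of Theorem \ref{thm:small}}

We use the singleton masses as coordinates. For $w\in[0,\infty)^n$ and $z>0$, let
\[
H(w,z):=z\prod_i(1+w_i/z),\qquad y_i(w,z):=\frac{w_i}{z+w_i}.
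\]
Then $z\,\partial_z\log H=1-\sum_iy_i(w,z)$. The values of $z$ with $\sum_iy_i(w,z)<1$ form an interval on which $H(w,\cdot)$ is strictly increasing. So $H(w,z)=1$ has at most one root in this interval. When it exists we call it $z(w)$, and put $\yv(w):=\yv(w,z(w))$. Then
\begin{equation}\label{eq:mass}
\Ber(\yv(w))(S)=z(w)^{1-|S|}\prod_{i\in S}w_i .
\end{equation}
Write $w_i^{\pv}:=P(\{i\})$ and $z_{\pv}:=P(\emptyset)$, and likewise for $\qv$. Since $\sum_ip_i<1$, we have $z(w^{\pv})=z_{\pv}$ and $\yv(w^{\pv})=\pv$.

\begin{lemma}[Lowering the singleton masses]\label{lem:lower}
If $0\le w\le w^{\pv}$, then $z(w)$ exists, $\yv(w)\le\pv$, and
\[
0\le z(w)-z_{\pv}\le\kappa(\pv)\sum_i(w_i^{\pv}-w_i).
\]
\end{lemma}

\begin{proof}
For $z\ge z_{\pv}$ we have $\yv(w,z)\le\pv$. Also $H(w,z_{\pv})\le1\le H(w,1)$. Hence $z(w)$ exists in $[z_{\pv},1]$, and $\yv(w)\le\pv$. The implicit function theorem gives, with $\yv=\yv(w)$,
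\begin{equation}\label{eq:dz}
-\frac{\partial z}{\partial w_j}=\frac{1-y_j}{1-\sum_iy_i}
=\Big(1-\frac{\sum_{i\ne j}y_i}{1-y_j}\Big)^{-1}.
\end{equation}
This expression is nondecreasing in every $y_i$, so it is at most $\kappa(\pv)$. Integrate along the segment from $w^{\pv}$ to $w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
The bound $D_1\le\TV(P,Q)$ is immediate. Let $w$ be the coordinatewise minimum of $w^{\pv}$ and $w^{\qv}$, and let $R:=\Ber(\yv(w))$. By Lemma~\ref{lem:lower} and \eqref{eq:mass}, $R(S)\le\min\{P(S),Q(S)\}$ for all $S\ne\emptyset$. Thus
\[
1-\TV(P,Q)=\sum_S\min\{P(S),Q(S)\}\ge\min\{z_{\pv},z_{\qv}\}+1-z(w).
\]
Therefore $\TV(P,Q)\le\max\{z(w)-z_{\pv},\,z(w)-z_{\qv}\}$, and the lemma bounds this by $\max\{\kappa(\pv),\kappa(\qv)\}D_1$. By the monotonicity of \eqref{eq:dz}, $\kappa\le(1-\lambda)/(1-n\lambda)$ on $[0,\lambda]^n$, which proves \eqref{eq:box}.

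The lower bound in \eqref{eq:box} is attained by $\pv=(\lambda,0,\dots,0)$ and $\qv=(0,\lambda,0,\dots,0)$. For the upper bound, take $\pv=\lambda\one$, obtain $w$ by subtracting $\varepsilon$ from $w_1^{\pv}$, and let $\qv=\yv(w)\in[0,\lambda]^n$. Then $\Delta_1=\varepsilon$, and \eqref{eq:dz} gives
\[
\TV(P,Q)\ge z(w)-z_{\pv}=\Big(\frac{1-\lambda}{1-n\lambda}+o(1)\Big)\varepsilon
\qquad(\varepsilon\to0).
\]
This constant tends to infinity as $\lambda\uparrow1/n$, which proves the last claim.
\end{proof}

\section{Proof of Theorem \ref{thm:slice}}

For a slice law, put $w_{ij}:=-L_{ij}$ for $i\ne j$, and $V:=\sum_iv_i$. Because $N$ is constant, $L\one=0$. Hence
\begin{equation}\label{eq:lap}
\sum_{j\ne i}w_{ij}=v_i,\qquad
g\cdot Lh=\sum_{i<j}w_{ij}(g_i-g_j)(h_i-h_j).
\end{equation}

\begin{lemma}[Covariances]\label{lem:cov}
Every product or slice law satisfies
\begin{equation}\label{eq:row}
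\sum_j|L_{ij}|\le2v_i,\qquad\Var(\beta\cdot X)\le2\sum_iv_i\beta_i^2,
\end{equation}
and conditioning on one coordinate moves its mean vector by at most $2$ in $\ell_1$. For a slice law and $i\ne j$, writing $b_{rr'}:=\PP(X_i=r,X_j=r')$,
\begin{equation}\label{eq:wij}
w_{ij}\ge\frac{b_{10}b_{01}}{V+5}\ge\frac{v_iv_j}{V+5}.
\end{equation}
\end{lemma}

\begin{proof}
Consider a slice law on the $k$th slice, and set $l=k-1$. Let $e_r$ be the elementary symmetric polynomials in the odds other than $a_i,a_j$. Then
\[
w_{ij}=b_{10}b_{01}-b_{11}b_{00}=b_{10}b_{01}\Big(1-\frac{e_{l-1}e_{l+1}}{e_l^2}\Big).
\]
A monomial with $l-d$ squared variables and $2d$ simple ones has coefficient $\binom{2d}d$ in $e_l^2$, and coefficient $\binom{2d}{d-1}=\frac d{d+1}\binom{2d}d$ in $e_{l-1}e_{l+1}$. It follows that
\begin{equation}\label{eq:ballot}
w_{ij}=b_{10}b_{01}\,\E\frac1{1+|S\setminus S'|},
\end{equation}
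where $S,S'$ are independent samples from the law conditioned on $X_i=1$, $X_j=0$. In particular $w_{ij}\ge0$, and \eqref{eq:lap} gives the first bound in \eqref{eq:row}. For product laws that bound is trivial. The second bound follows from the first and $2|\beta_i\beta_j|\le\beta_i^2+\beta_j^2$.

Conditioning on $X_i=r$ changes $\pi_j$ by $\pm L_{ij}/\PP(X_i=r)$. The total change is at most $2v_i/\PP(X_i=r)\le2$.

Now $\E|S\setminus S'|$ is the sum of the coordinate variances after two such conditionings, so it is at most $V+4$. Jensen's inequality in \eqref{eq:ballot} gives the first bound in \eqref{eq:wij}. The second holds because $w_{ij}\ge0$ implies $b_{10}\ge\pi_i(1-\pi_j)$ and $b_{01}\ge\pi_j(1-\pi_i)$.
\end{proof}

\begin{lemma}[Weighted first moment]\label{lem:mom}
For a product or slice law, let $F=h\cdot(X-\pi)$ and $G=g\cdot(X-\pi)$, where $h\in\mathbb R^n$ and $g\in K_v$. Then
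\[
\E(1+G^2)|F|\lesssim[h]_v .
\]
\end{lemma}

\begin{proof}
Tilt the law by $e^{tG}$. The tilted mean satisfies $\pi'(t)=L(t)g$, so $|v_i'(t)|\le|\pi_i'(t)|\le2v_i(t)$ by \eqref{eq:row}. Hence $v_i(t)\le e^{2|t|}v_i$. The function $\psi(t):=\log\E e^{tG}$ has $\psi(0)=\psi'(0)=0$ and, by \eqref{eq:row} again, $\psi''(t)\le2e^{2|t|}$. Thus $\E e^{\pm G}\lesssim1$, and so $\E G^4\lesssim1$.

Let $h=\alpha+\beta$ be optimal in \eqref{eq:dual}. By Cauchy--Schwarz and \eqref{eq:row},
\[
\E(1+G^2)|\beta\cdot(X-\pi)|\lesssim\Big(\sum_iv_i\beta_i^2\Big)^{1/2}.
\]
Given $X_i=r$, Lemma~\ref{lem:cov} shows that $G$ has mean at most $2$ in absolute value and variance at most $2(1+2)$. Therefore
\[
\E(1+G^2)|X_i-\pi_i|=v_i\sum_{r=0,1}\E[1+G^2\mid X_i=r]\le22v_i .
\]
Multiply by $|\alpha_i|$ and sum over $i$.
\end{proof}

\begin{lemma}[Lower bound for $Lh$]\label{lem:gap}
For every slice law and every $h\in\mathbb R^n$,
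\[
\|Lh\|_v\gtrsim\min_{c\in\mathbb R}[h-c\one]_v .
\]
\end{lemma}

\begin{proof}
Suppose $g_i=\varphi(h_i-c)$, with $\varphi$ nondecreasing and $\varphi(0)=0$. Then all terms of $g\cdot Lh$ in \eqref{eq:lap} are nonnegative, and
\begin{equation}\label{eq:opp}
(g_i-g_j)(h_i-h_j)\ge g_j(h_j-c)\qquad\text{if }(h_i-c)(h_j-c)\le0 .
\end{equation}

\emph{Case $V\ge1/4$.} Here $w_{ij}\ge v_iv_j/(21V)$ by \eqref{eq:wij}. Let $c$ be a median of $h$ with weights $v_i$, and let $g$ be the maximizer for $[h-c\one]_v$ from Section~\ref{sec:def}. For every $j$, the indices $i$ covered by \eqref{eq:opp} have total weight at least $V/2$. Hence
\[
\|Lh\|_v\ge g\cdot Lh\ge\frac1{84}\sum_jv_jg_j(h_j-c)=\frac1{84}[h-c\one]_v .
\]

\emph{Case $V<1/4$.} Now $K_v=[-1,1]^n$. Let $T:=\{i:\pi_i>1/2\}$. Then
\[
\PP(X\ne T)\le\sum_i\min\{\pi_i,1-\pi_i\}\le2V<\tfrac12,
\]
so $T$ lies in the slice and has mass at least $1/2$. In the rest of the proof, $i$ ranges over $T$ and $j$ over its complement. Put $A:=\sum_i1/a_i$ and $B:=\sum_ja_j$.

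Exchanging $i$ for $j$ multiplies the mass of a set by $a_j/a_i$. Thus $b_{10}\ge1/2$ and $b_{01}\ge a_j/(2a_i)$, so $w_{ij}\ge a_j/(21a_i)$ by \eqref{eq:wij}. The same exchange shows that $b_{01}\le a_j/a_i$. A set in the slice that omits $i$ contains some $j$, and one that contains $j$ omits some $i$. The union bound therefore gives
\[
v_i\le1-\pi_i\le B/a_i,\qquad v_j\le\pi_j\le Aa_j .
\]
Let $c$ be a median of the $h_i$ with weights $1/a_i$, and let $c'$ be a median of the $h_j$ with weights $a_j$. Applying \eqref{eq:opp} with $g=\sgn(h-c\one)$, and then with $g=\sgn(h-c'\one)$, yields
\[
A\sum_ja_j|h_j-c|\le42\|Lh\|_v,\qquad B\sum_i\frac{|h_i-c'|}{a_i}\le42\|Lh\|_v .
\]
As $c'$ is a median, $B|c-c'|\le2\sum_ja_j|h_j-c|$. Consequently
\[
[h-c\one]_v\le A\sum_ja_j|h_j-c|+B\sum_i\frac{|h_i-c'|}{a_i}+AB|c-c'|
\le168\|Lh\|_v .\qedhere
\]
\end{proof}

\begin{theorem}[$L^1$ norm of a linear form]\label{thm:lin}
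Let $M:=[h]_v$ for a product law, and $M:=\min_c[h-c\one]_v$ for a slice law. In both cases
\[
\E|h\cdot(X-\pi)|\asymp\|Lh\|_v\asymp M .
\]
\end{theorem}

\begin{proof}
Let $F=h\cdot(X-\pi)$. On a slice, adding $c\one$ to $h$ changes neither $F$ nor $Lh$, so we may assume $M=[h]_v$. Lemma~\ref{lem:mom} gives $\E|F|\lesssim M$. We also have $M\lesssim\|Lh\|_v$: this is an equality for product laws, and is Lemma~\ref{lem:gap} for slice laws.

Choose $g\in K_v$ with $g\cdot Lh=\|Lh\|_v$, and let $G=g\cdot(X-\pi)$. For $r>0$ we have $|G|\le r+G^2/r$, so Lemma~\ref{lem:mom} gives
\[
\|Lh\|_v=\E GF\le r\,\E|F|+\frac CrM\le r\,\E|F|+\frac{C'}r\|Lh\|_v
\]
with universal $C,C'$. Taking $r=2C'$ yields $\|Lh\|_v\lesssim\E|F|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slice}]
We first show that
\begin{equation}\label{eq:both}
\TV(\mu,\nu)\asymp\Phi(\pi,\rho)
\end{equation}
whenever $\mu,\nu$ are two product laws, or two slice laws on the same slice, with means $\pi,\rho$. Let $\gamma$ be as in \eqref{eq:Phi}.

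\emph{Upper bound.} The mean map of a minimal exponential family with finite support is a diffeomorphism from the parameter space onto the interior of the convex hull of the support \cite[Theorem 3.6]{Bro}. Apply this to the cube, or to the slice within its affine hull. We obtain a smooth path of laws $\eta_t\propto e^{\theta(t)\cdot X}$ of the given type, running from $\mu$ to $\nu$, with means $\pi(t)=(1-t)\pi+t\rho$. Along it,
\[
L(t)\theta'(t)=\rho-\pi,\qquad v_i(t)\ge t(1-t)\gamma_i .
\]
By Theorem~\ref{thm:lin} and \eqref{eq:mono},
\[
\Big\|\frac{d\eta_t}{dt}\Big\|_1=\E_{\eta_t}\big|\theta'(t)\cdot(X-\pi(t))\big|
\lesssim\|\rho-\pi\|_{v(t)}\le\frac{\|\rho-\pi\|_\gamma}{\sqrt{t(1-t)}} .
\]
Integrating, and recalling that $\TV\le1$, gives $\TV(\mu,\nu)\lesssim\Phi(\pi,\rho)$.

\emph{Lower bound.} We may assume $\TV(\mu,\nu)\le1/2$. This time use the geometric path $\mu_t$. Its laws are of the given type, because $f=\log(\nu/\mu)$ has the form $c+h\cdot X$. By \eqref{eq:Z}, $Z_t\ge1/2$ and $\mu_t\le2(\mu+\nu)$. Hence
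\[
v_i(t)\le4(\pi_i+\rho_i)(2-\pi_i-\rho_i)\le8\gamma_i,
\]
where we used $\gamma_i=\pi_i(1-\pi_i)+\rho_i(1-\rho_i)+(\pi_i-\rho_i)^2$. The mean of $\mu_t$ has derivative $L(t)h$. So \eqref{eq:mono}, Theorem~\ref{thm:lin} and \eqref{eq:path} give
\begin{align*}
\|\rho-\pi\|_\gamma&\le\sqrt8\int_0^1\|L(t)h\|_{v(t)}\,dt
\lesssim\int_0^1\E_t|f-\E_tf|\,dt\\
&\le4\int_0^1Z_t\,\E_t|f|\,dt=8\TV(\mu,\nu).
\end{align*}
This proves \eqref{eq:both}.

The function $\Phi$ is continuous, since $K_v\subseteq(1+\|v-v'\|_1)^{1/2}K_{v'}$. Thus \eqref{eq:both} extends to parameters in $[0,1]^n$, provided the slice has positive mass when we condition on it. Its slice and product cases together give \eqref{eq:cond}.

Finally, suppose by symmetry that $u\ge u'$. Then
\[
\Delta_k=\|(u-u')\mu+u'(\mu-\nu)\|_1\ge u-u' .
\]
The triangle inequality gives $\Delta_k\le(u-u')+2u'\TV(\mu,\nu)$, and also $2u'\TV(\mu,\nu)\le\Delta_k+(u-u')\le2\Delta_k$. Hence \eqref{eq:Dk} follows from \eqref{eq:cond}.
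\end{proof}

\section{Proof of Theorem \ref{thm:three}}\label{sec:three}

We use two classical facts about the weight of a Bernoulli product; see \cite{Pit}. Its mass function is log-concave with no internal zeros. It also has a mode at distance less than $1$ from its mean, by Darroch's theorem \cite{Dar}. In particular, an integer mean is a mode.

\begin{lemma}[Masses of central slices]\label{lem:local}
Let $\yv\in[0,1]^n$, and abbreviate $m=m(\yv)$, $\sigma=\sigma(\yv)$, $u_j=u_j(\yv)$.
\begin{enumerate}
\item[(a)] $\max_ju_j\asymp1/(1+\sigma)$.
\item[(b)] If $|j-m|\le1/2$, then $u_j\gtrsim1/(1+\sigma)$.
\item[(c)] If $\sigma>0$ and $|j-m|\le\sigma^2/2$, then $u_j\gtrsim e^{-2(j-m)^2/\sigma^2}/(1+\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The lower bound is Chebyshev's inequality. The upper bound follows by Fourier inversion from $|\E e^{\mathrm i\theta N}|\le e^{-\sigma^2(1-\cos\theta)}$.

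(b) If $j$ is a mode, use (a). Otherwise, by Darroch's theorem and reflection, we may assume that $j+1$ is a mode. If $u_j\ge u_{j+1}/2$, use (a) again. If not, log-concavity gives $u_{j-l}\le2^{-l}u_j$ for $l\ge0$, and so
\[
\tfrac12\le j+1-m\le\E(j+1-N)_+\le\sum_{l\ge0}(l+1)2^{-l}u_j=4u_j .
\]

(c) Tilt by $e^{\theta N}$, and let $m_\theta,\sigma_\theta^2$ be the new mean and variance of $N$. Then $dm_\theta/d\theta=\sigma_\theta^2$ and $e^{-|\theta|}\sigma^2\le\sigma_\theta^2\le e^{|\theta|}\sigma^2$. So $m_\theta=j$ for some $|\theta|\le\log2$, and this $\theta$ satisfies $|\theta|\le2|j-m|/\sigma^2$. Now $j$ is a mode of the tilted weight. By (a) and Jensen's inequality,
\[
u_j=\PP_\theta(N=j)\,\E e^{\theta(N-j)}\gtrsim\frac{e^{-|\theta||j-m|}}{1+\sigma}.\qedhere
\]
\end{proof}

Each coordinate contributes at most $1/4$ to the variance. Hence there is a partition $[n]=I\cup J$ with
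\begin{equation}\label{eq:split}
\min\{\sigma(\yv_I)^2,\sigma(\yv_J)^2\}\ge\tfrac12\sigma(\yv)^2-\tfrac14 .
\end{equation}
By (a), the point masses of the weight of either block are $\lesssim1/(1+\sigma(\yv))$.

For the rest of this section, $\sigma=\sigma(\pv)$, and $k,s$ are as in Theorem~\ref{thm:three}.

\begin{lemma}[No slice is too large]\label{lem:upper}
If $\sigma\le\sigma(\qv)$, then $(1+\sigma)\Delta_j\lesssim\TV(P,Q)$ for every $j$.
\end{lemma}

\begin{proof}
Take the partition \eqref{eq:split} for $\pv$, labeled so that $\sigma(\qv_I)^2\ge\sigma^2/2$. From
\[
P-Q=(P_I-Q_I)\otimes P_J+Q_I\otimes(P_J-Q_J)
\]
we obtain
\[
\Delta_j\le\|P_I-Q_I\|_1\max_lu_l(\pv_J)+\|P_J-Q_J\|_1\max_lu_l(\qv_I).
\]
Both norms are at most $2\TV(P,Q)$, and both maxima are $\lesssim1/(1+\sigma)$.
\end{proof}

The next statement is the linearized form of \eqref{eq:three}. Let $\mathcal A$ be the event $N\in\{k-s,k,k+s\}$.

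\begin{theorem}[Three slices control affine functions]\label{thm:affine}
There is a universal $c_0\in(0,1)$ with the following property. If $\yv\in[0,1]^n$ and $\TV(\Ber(\yv),P)<c_0$, then under $\Ber(\yv)$ every affine function $f(x)=f(0)+h\cdot x$ satisfies
\[
\E|f|\lesssim(1+\sigma)\,\E[|f|;\mathcal A].
\]
\end{theorem}

\begin{proof}
By continuity we may assume $\yv\in(0,1)^n$. Put $v_i=y_i(1-y_i)$ and $d=\|\yv-\pv\|_1$. Let $\gamma$ be given by \eqref{eq:Phi} for the pair $\yv,\pv$. Then $\sum_i\gamma_i\le2\sigma^2+d$, so $\sgn(\yv-\pv)/(2+2\sigma+d)$ lies in $K_\gamma$. This gives
\[
d\le(2+2\sigma+d)\,\|\yv-\pv\|_\gamma .
\]
For small $c_0$, the product case of \eqref{eq:both} gives $\|\yv-\pv\|_\gamma\lesssim c_0$. We may therefore choose $c_0$ so that $d\le(1+\sigma)/20$. It follows that
\begin{equation}\label{eq:stable}
|m(\yv)-m(\pv)|\le\frac{1+\sigma}{20},\qquad
|\sigma(\yv)^2-\sigma^2|\le\frac{1+\sigma}{20}.
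\end{equation}

\emph{Case $\sigma<4$.} Here $s=1$ and $\sigma(\yv)^2\le17$. By Lemma~\ref{lem:local}(b), $u_k(\pv)\ge2c_1$ for a universal $c_1>0$. Requiring $c_0\le c_1$, we get $u_k(\yv)\ge c_1$. For a point $x$ of the cube, let $x^i$ be $x$ with its $i$th bit flipped, and put
\[
r_i(x):=\PP(X_i\ne x_i),\qquad R(x):=\sum_ir_i(x).
\]
Then $r_i(x)\ge v_i$, $R(x^i)\le R(x)+1$, and $\PP(x)r_i(x)=\PP(x^i)r_i(x^i)$.

Since $\E R=2\sigma(\yv)^2\le34$, the set $W:=\{N=k,\ R\le C_1\}$ with $C_1:=68/c_1$ has probability at least $c_1/2$. Using $|h_i|\le|f(x)|+|f(x^i)|$, we find
\begin{align*}
\frac{c_1}2\sum_iv_i|h_i|
&\le\sum_{x\in W}\sum_i\Big(\PP(x)r_i(x)|f(x)|+\PP(x^i)r_i(x^i)|f(x^i)|\Big)\\
&\le C_1\E[|f|;N=k]+(C_1+1)\E[|f|;N=k\pm1].
\end{align*}
Hence $\E|f-\E f|\le2\sum_iv_i|h_i|\lesssim\E[|f|;\mathcal A]$. Also $c_1|\E f|\le\E[|f|;N=k]+\E|f-\E f|$, which finishes this case.

\emph{Case $\sigma\ge4$.} Now $\sigma/4\le s\le\sigma/2$, and the bounds in \eqref{eq:stable} are at most $\sigma/16$. Each of the variables $N$ and $N-X_i$ thus has variance in $[\sigma^2/2,2\sigma^2]$. Its mean differs from each of $k-1$, $k$, $k+s$ by at most
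\[
s+\tfrac12+\tfrac\sigma{16}+1\le\sigma\le\sigma^2/4 .
\]
By Lemma~\ref{lem:local}(a,c), each of these variables takes each of these three values with probability $\asymp1/\sigma$.

Let $\mu$ be $\Ber(\yv)$ conditioned on $N=k$. Its coordinate variances are
\[
v_i^\mu=v_i\,\frac{\PP(N-X_i=k-1)\,\PP(N-X_i=k)}{\PP(N=k)^2}\asymp v_i .
\]
Set $\varepsilon:=\sigma\E[|f|;\mathcal A]$. By Theorem~\ref{thm:lin} and \eqref{eq:mono}, some $c\in\mathbb R$ satisfies
\[
[h-c\one]_v\lesssim[h-c\one]_{v^\mu}\lesssim\E_\mu|f-\E_\mu f|\le2\E_\mu|f|\lesssim\varepsilon .
\]
Write $f=F+\ell(N)$, where $F:=(h-c\one)\cdot(X-\yv)$ and $\ell$ is affine with slope $c$. The product case of Theorem~\ref{thm:lin} gives $\E|F|\lesssim\varepsilon$.

Split $F=F_I+F_J$ along the partition \eqref{eq:split}. The two parts are independent and centered, so $\E|F_I|\le\E|F|$ and $\E|F_J|\le\E|F|$. For every $j$,
\[
\E[|F|;N=j]\le\E|F_I|\max_lu_l(\yv_J)+\E|F_J|\max_lu_l(\yv_I)\lesssim\varepsilon/\sigma .
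\]
For $j\in\{k,k+s\}$ we conclude that
\[
|\ell(j)|\,u_j(\yv)\le\E[|f|;N=j]+\E[|F|;N=j]\lesssim\varepsilon/\sigma,
\]
so $|\ell(j)|\lesssim\varepsilon$. Hence $|c|\lesssim\varepsilon/s\lesssim\varepsilon/\sigma$. Since $\E|N-k|\lesssim\sigma$,
\[
\E|f|\le\E|F|+|\ell(k)|+|c|\,\E|N-k|\lesssim\varepsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Let $\mu,\nu$ be any product laws with $\TV(\mu,P)<c_0/2$. Let $\mu_t$ be the geometric path between them, and $f=\log(\nu/\mu)$, an affine function. Let $\tau$ be the first time at which $\TV(\mu,\mu_t)=c_0/2$, or $\tau=1$ if there is none. In either case
\[
\TV(\mu,\mu_\tau)\ge\tfrac{c_0}2\TV(\mu,\nu).
\]
For $t\le\tau$, Theorem~\ref{thm:affine} applies to $\mu_t$ and gives
\begin{equation}\label{eq:along}
\E_t|f|\lesssim(1+\sigma)\,\E_t[|f|;\mathcal A].
\end{equation}
Multiply by $Z_t$ and integrate over $[0,\tau]$. By \eqref{eq:path},
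\[
\|Z_\tau\mu_\tau-\mu\|_1\lesssim(1+\sigma)\,\E_\mu\big[|e^{\tau f}-1|;\mathcal A\big]
\le(1+\sigma)\,\E_\mu\big[|e^f-1|;\mathcal A\big].
\]
Since $|Z_\tau-1|\le\|Z_\tau\mu_\tau-\mu\|_1$, the left side is at least $\frac12\|\mu_\tau-\mu\|_1=\TV(\mu,\mu_\tau)$. We have shown that
\[
\TV(\mu,\nu)\lesssim(1+\sigma)\,|\mu-\nu|(\mathcal A).
\]
Letting $\mu\to P$ and $\nu\to Q$, with $k,s,\sigma$ fixed, proves \eqref{eq:three}. Combining it with Lemma~\ref{lem:upper} gives \eqref{eq:three2}.
\end{proof}

\appendix

\section{Arbitrary marginals}

Let $P_i,Q_i$ be probability measures on a measurable space $\Omega_i$, and fix events $A_i\subseteq\Omega_i$. Put $P=\bigotimes_iP_i$, $Q=\bigotimes_iQ_i$, and
\[
X_i:=\one_{A_i}(\omega_i),\quad p_i:=P_i(A_i),\quad q_i:=Q_i(A_i),\quad
\Delta_j:=|P-Q|(\{N=j\}),
\]
where again $N=\sum_iX_i$.

\begin{theorem}\label{thm:general}
With this notation, Theorem~\ref{thm:three} holds as stated. Moreover, suppose that $\{N=k\}$ has positive mass under both $P$ and $Q$, where $k$ is now arbitrary. Let $\mu,\nu$ be the conditioned laws and $\mu_i,\nu_i$ their marginals. Then
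\begin{equation}\label{eq:gen}
\TV(\mu,\nu)\asymp\TV\Big(\bigotimes_i\mu_i,\bigotimes_i\nu_i\Big).
\end{equation}
\end{theorem}

To prove \eqref{eq:gen} we use the following result. It also evaluates the right side of \eqref{eq:gen}, and hence $\Delta_k$, as in the proof of \eqref{eq:Dk}.

\begin{lemma}[{\cite[Theorem 1.1]{AKVZ}}]\label{lem:AKVZ}
For any probability measures $P_i,Q_i$, let $U_i\in[-1,1]$ be the value of $d(P_i-Q_i)/d(P_i+Q_i)$ at a sample from $(P_i+Q_i)/2$, independently over $i$. Then
\[
\TV\Big(\bigotimes_iP_i,\bigotimes_iQ_i\Big)\asymp\min\Big\{1,\E\Big(\sum_iU_i^2\Big)^{1/2}\Big\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:general}]
\emph{Three slices.} The proof of Lemma~\ref{lem:upper} is unchanged. For \eqref{eq:three}, repeat the last proof of Section~\ref{sec:three} with the endpoints
\[
\bigotimes_i\big((1-\delta)P_i+\delta Q_i\big),\qquad
\bigotimes_i\big((1-\delta)Q_i+\delta P_i\big),
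\]
and let $\delta\downarrow0$ at the end. The log-likelihood ratio $f=\sum_if_i(\omega_i)$ is bounded, and the geometric path consists of product measures. Only \eqref{eq:along} needs a new justification.

At time $t\le\tau$, the law of $X$ is a Bernoulli product at distance less than $c_0$ from $\Ber(\pv)$. We may generate $\omega_i=\xi_i^{X_i}$, where the variables $\xi_i^r$ are independent of each other and of $X$, and $\xi_i^r$ has the law of $\omega_i$ given $X_i=r$. (Conditional laws on null events are chosen arbitrarily.) For fixed $\xi$, the function $f$ is affine in $X$. Apply Theorem~\ref{thm:affine} and average over $\xi$.

\emph{Conditioned laws.} Let $P_i^r,Q_i^r$ be the laws $P_i,Q_i$ given $X_i=r$, and put
\[
T(x):=\TV\Big(\bigotimes_iP_i^{x_i},\bigotimes_iQ_i^{x_i}\Big).
\]
Under both $\mu$ and $\bigotimes_i\mu_i$, the law of $\omega$ given $X=x$ is $\bigotimes_iP_i^{x_i}$; likewise for $\nu$. Let $\bar\mu,\bar\nu$ be the laws of $X$ under $\mu,\nu$, with means $\pi,\rho$. Consider the joint law of $(X,\omega)$ that has $X\sim\bar\mu$ and the conditional laws of $\nu$. Its distances to the joint laws under $\mu$ and $\nu$ are $\E_{\bar\mu}T$ and $\TV(\bar\mu,\bar\nu)$, respectively. Since $\TV(\bar\mu,\bar\nu)\le\TV(\mu,\nu)$, the triangle inequality gives
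\[
\TV(\mu,\nu)\asymp\TV(\bar\mu,\bar\nu)+\E_{\bar\mu}T .
\]
In the same way, the right side of \eqref{eq:gen} is comparable to
\[
\TV(\Ber(\pi),\Ber(\rho))+\E_{\Ber(\pi)}T .
\]
By Theorem~\ref{thm:slice}, it remains to show that $\E_{\bar\mu}T\asymp\E_{\Ber(\pi)}T$.

If $S\ge0$ and $\Var S\le2\E S$, then $(\E S)^2\le\E\min\{1,S\}\cdot\E(S+S^2)$ by Cauchy--Schwarz. Therefore
\begin{equation}\label{eq:second}
\tfrac14\min\{1,\E S\}\le\E\min\{1,S\}\le\min\{1,\E S\}.
\end{equation}
Apply this to $S=\sum_iU_i^2$. Together with $\min\{1,S\}\le\min\{1,\sqrt S\}$ and $\sqrt S\le\min\{1,\sqrt S\}+S$, it shows that $\min\{1,\E\sqrt S\}\asymp\E\min\{1,\sqrt S\}$. Also $\min\{1,\sqrt S\}\asymp\int_0^1\min\{1,S/t^2\}\,dt$.

Let $Y_i^r$ be independent, with $Y_i^r$ distributed as $U_i^2$ for the pair $(P_i^r,Q_i^r)$. Lemma~\ref{lem:AKVZ} now yields
\[
T(x)\asymp\E_Y\int_0^1\min\{1,S_t(x)\}\,dt,\qquad
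S_t(x):=\sum_i\min\{1,Y_i^{x_i}/t^2\}.
\]
For fixed $Y$ and $t$, the function $S_t$ is affine in $x$, with summands in $[0,1]$. The variance bound in \eqref{eq:row} extends to boundary parameters by continuity, and gives $\Var S_t\le2\E S_t$ under both $\bar\mu$ and $\Ber(\pi)$. The mean of $S_t$ is the same under these two laws. So \eqref{eq:second} gives $\E_{\bar\mu}\min\{1,S_t\}\asymp\E_{\Ber(\pi)}\min\{1,S_t\}$. Integrating over $t$ and $Y$ completes the proof.
\end{proof}

\end{document}
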